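\documentclass[11pt,a4paper]{amsart}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calU}{\mathcal U}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\veps}{\varepsilon}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}
\title[Strict dissipativity without quadratic storage functions]{Strict dissipativity without quadratic storage functions for singular linear-quadratic problems in infinite dimensions}
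\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gr\"une, Philipp, and Schaller characterized strict dissipativity with quadratic storage functions for generalized linear-quadratic problems on Hilbert spaces, assuming that the control weight $K$ dominates the input operator $B$. We show that, on a separable state space and for $\dim\ker B^*=\infty$, this is exactly the condition on $(B,K)$ under which quadratic storage functions always suffice. Whenever it fails, we construct exponentially stable problems that are strictly dissipative with a $C^\infty$ storage function, but with no quadratic or convex one. The critical growth exponent of their dissipation rates can be any number in $[0,2]$. We also characterize strict dissipativity for arbitrary bounded input and cost operators. Apart from two conditions on the linear cost terms, the existence of a dissipation rate, of an unbounded rate, and of a quadratic storage function is equivalent to a detectability estimate with some time lag, with every positive lag, and with lag zero, respectively. The three properties coincide if the generator is bounded or the state weight is compact.
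\end{abstract}

\maketitle

\section{Introduction}
The concept of dissipativity is due to Willems \cite{Wil}. Its strict version, with the running cost as supply rate, is a standard hypothesis in economic model predictive control and is closely tied to the turnpike property, see \cite{AAR,Gru,GM}. It requires a storage function that is bounded from below and a dissipation rate $\alpha$. The growth of $\alpha$ has a quantitative meaning: a trajectory with bounded excess cost spends at most a time of order $1/\alpha(r)$ at distance larger than $r$ from the steady state.

For linear dynamics $\dot x=Ax+Bu$ and running costs consisting of $\|Cx\|^2+\|Ku\|^2$ and linear terms, it is customary to look for quadratic storage functions. In finite dimensions, Gr\"une and Guglielmi \cite{GG18,GG21} related strict dissipativity to detectability in this way. After a first step in \cite{GMS}, Gr\"une, Philipp, and Schaller \cite{GPS} characterized strict (pre-)dissipativity with quadratic storage functions for general $C_0$-semigroups on Hilbert spaces. Their standing assumption is
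\begin{equation}\label{e:KB}
\exists\,c_K>0\ \ \forall u:\qquad \|Ku\|\ge c_K\|Bu\|.
\end{equation}
It is weaker than coercivity of $K$, but it excludes controls that move the state free of charge, as in the cheap control limit. Later work covers singular or indefinite costs \cite{HR,OS} and unbounded storage functions \cite{Reis}, all within the class of quadratic forms. Several notions of detectability for systems without inputs are separated in \cite{CMW}, and gaps between regularity classes of storage functions are known for nonlinear systems \cite{RS}. These results leave open whether the restriction to quadratic storage functions loses anything. The classical argument via the available storage does not decide this, since the term $\alpha(\|x\|)$ makes the supply rate non-quadratic.

We show that the quadratic theory ends exactly at \eqref{e:KB}. Let the state space be separable, let $\ker B^*$ be infinite-dimensional, and let $(B,K)$ violate \eqref{e:KB}. Then there are $A$ and $C$ for which the problem is strictly dissipative but has no quadratic storage function that is bounded from below. The simplest instance is
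$$
\dot\zeta=-\zeta+u\qquad\text{with running cost}\qquad\int_{t-1}^t|\zeta(s)|^2\,ds
$$
in the usual state space $\R\times L^2(0,1)$ of delay equations. Here, a multiple of $\min\{r^2,r^\beta\}$, $0<\beta<2$, is a dissipation rate if and only if $\beta<1$.

We also determine what replaces the quadratic theory for arbitrary bounded $B$, $C$, and $K$. Let $\Gamma(\tau)$ be the best constant with which the quadratic cost and the disturbances up to the present control the $L^2$-norm of the state up to $\tau$ time units ago. Under two necessary conditions on the linear cost terms, we prove the following equivalences.
\begin{center}
\begin{tabular}{lcl}
strict dissipativity & $\Longleftrightarrow$ & $\Gamma(\tau)<\infty$ for some $\tau$,\\
\quad with an unbounded rate & $\Longleftrightarrow$ & $\Gamma(\tau)<\infty$ for all $\tau>0$,\\
\quad with a quadratic storage function & $\Longleftrightarrow$ & $\Gamma(0)<\infty$.
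\end{tabular}
\end{center}
If $\Gamma(\tau)$ grows like $\tau^{-\gamma}$ as $\tau\to0$, the critical growth exponent of the rates is $2/(1+\gamma)$.

The outline is as follows. Section~\ref{sec:ocp} fixes the setting. In Section~\ref{sec:lag}, we introduce $\Gamma$ and bound it in terms of a given dissipation rate. In Section~\ref{sec:storage}, we construct smooth storage functions and obtain the above equivalences in Theorem~\ref{t:char}. Section~\ref{sec:sharp} contains Theorem~\ref{t:nogap}, by which quadratic storage functions suffice if \eqref{e:KB} holds, if $A$ is bounded, or if $C$ is compact. The counterexamples are given in Theorem~\ref{t:example}.

\section{Singular generalized linear-quadratic optimal control problems}\label{sec:ocp}
We use the setting of \cite{GPS}, but without assumption \eqref{e:KB}.

\smallskip
\textbf{Notation.} The Hilbert spaces $\calH,\calU,\calY,\calZ$ are either all real or all complex, and $L(\cdot\,,\cdot)$ denotes spaces of bounded operators. The letter $c$ stands for positive constants that may change from line to line. The class $\calK$ consists of the continuous, strictly increasing functions $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. For $\alpha\in\calK$ we define the non-increasing function
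$$
\alpha^*(y):=\sup_{r\ge0}\big(\alpha(r)-yr^2\big)\in[0,\infty],\qquad y\ge0.
$$
A function on $\calH$ is {\em quadratic} if, up to an additive constant, it equals $\<Px,x\>+2\Re\<b,x\>$ with $P=P^*\in L(\calH)$ and $b\in\calH$. Derivatives are real Fr\'echet derivatives.

\smallskip
\textbf{The OCP.} Let $A$ generate a $C_0$-semigroup $S(\cdot)$ on $\calH$, and fix a number $\omega>0$ larger than its growth bound. Let $B\in L(\calU,\calH)$, $C\in L(\calH,\calY)$, $K\in L(\calU,\calZ)$, $z\in\calH$, and $v\in\calU$. The optimal control problem (OCP) is
\begin{equation}\label{e:ocp}
\inf_{u\in L^2(0,T;\calU)}\int_0^T\ell(x,u)\,dt\quad\text{s.t.}\quad\dot x=Ax+Bu,\quad x(0)=x_0,
\end{equation}
where
$$
\ell(x,u):=q(x,u)+2\Re\<z,x\>+2\Re\<v,u\>,\qquad q(x,u):=\|Cx\|^2+\|Ku\|^2.
$$
By a {\em solution} $(x,u)$ we mean a mild solution of $\dot x=Ax+Bu$ with an $L^2$-control.

We fix a controlled equilibrium, that is, $(x_e,u_e)\in\dom A\times\calU$ with $Ax_e+Bu_e=0$. From now on, $x$ and $u$ denote the deviations from it. They obey the same dynamics, and $\ell(x_e+x,u_e+u)-\ell(x_e,u_e)=q(x,u)+\ell_1(x,u)$ with
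$$
\ell_1(x,u):=2\Re\<z+C^*Cx_e,x\>+2\Re\<v+K^*Ku_e,u\>.
$$
In these coordinates, the notion of strict dissipativity in \cite[Definition 1]{GPS} reads as follows.

\begin{defn}
The OCP is {\em strictly dissipative} at $(x_e,u_e)$ if there are $\alpha\in\calK$ and a $C^1$-function $V:\calH\to\R$, bounded from below, such that
\begin{equation}\label{e:diss}
V'(x)(Ax+Bu)\le q(x,u)+\ell_1(x,u)-\alpha(\|x\|),\qquad x\in\dom A,\ u\in\calU.
\end{equation}
We then call $V$ a {\em storage function} and $\alpha$ a {\em dissipation rate}. The {\em critical exponent} is the supremum of all $\beta\in[0,2]$ for which some dissipation rate satisfies $\liminf_{r\to\infty}\alpha(r)/r^\beta>0$.
\end{defn}

Note that, unlike in \cite{GPS}, boundedness from below is part of our term ``storage function''. For $V\in C^1$, inequality \eqref{e:diss} holds if and only if all solutions satisfy
\begin{equation}\label{e:int}
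V(x(t_2))-V(x(t_1))\le\int_{t_1}^{t_2}\big[q(x,u)+\ell_1(x,u)-\alpha(\|x\|)\big]\,dt,\qquad t_1\le t_2.
\end{equation}
This is \cite[Lemma 3]{GPS}, whose proof does not use \eqref{e:KB}.

The linear cost terms enter our results through two conditions.
\begin{enumerate}
\item[(H1)] There is $p\in\dom A^*$ with $A^*p=z+C^*Cx_e$ and $B^*p=v+K^*Ku_e$.
\item[(H2)] For $x_0=x_e$ and every $T>0$, the infimum in \eqref{e:ocp} is finite.
\end{enumerate}
Both hold if $\ell_1=0$. The first one is the algebraic condition of \cite[Theorem 9]{GPS}. It implies that all solutions satisfy
\begin{equation}\label{e:l1}
\int_{t_1}^{t_2}\ell_1(x,u)\,dt=2\Re\<p,x(t_2)-x(t_1)\>.
\end{equation}

\begin{lem}\label{l:even}
Let $V$ be a storage function with dissipation rate $\alpha$. Then {\rm(H1)} and {\rm(H2)} hold, and there is a continuous function $W\ge0$ with $W(0)\le V(0)-\inf V$ such that all solutions satisfy
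\begin{equation}\label{e:W}
\int_{t_1}^{t_2}\alpha(\|x\|)\,dt\le W(x(t_1))+\int_{t_1}^{t_2}q(x,u)\,dt.
\end{equation}
If $V$ is convex, then $W(0)=0$. If $V$ is quadratic, then $V$ is convex, and \eqref{e:W} also holds with $\alpha(r)r^{-2}\|x\|^2$ in place of $\alpha(\|x\|)$, for every $r>0$.
\end{lem}
\begin{proof}
Insert $(\veps x,\veps u)$ into \eqref{e:diss}, drop $\alpha$, divide by $\veps$, and let $\veps\downarrow0$. This gives $V'(0)(Ax+Bu)\le\ell_1(x,u)$. Both sides are $\R$-linear, so they are equal. Writing $V'(0)=2\Re\<p,\cdot\,\>$, we obtain (H1). Condition (H2) follows from \eqref{e:int} and $\inf V>-\infty$.

Let $W$ be the function $\frac12(V(x)+V(-x))$ minus its infimum. Averaging \eqref{e:diss} over $\pm(x,u)$ yields
$$
W'(x)(Ax+Bu)\le q(x,u)-\alpha(\|x\|),
$$
and \eqref{e:W} follows by integration. If $V$ is convex, then $W$ is convex and even, hence minimal at $0$. If $V$ is quadratic, then $P\ge0$ since $V$ is bounded from below, and $W(x)=\<Px,x\>$. For the last claim, apply the displayed inequality to $r\|x\|^{-1}(x,u)$, $x\ne0$.
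\end{proof}

\section{Detectability with a lag}\label{sec:lag}
A {\em history} is a triple $h=(x,u,f)$ of functions on $(-\infty,0]$, where the control $u$ and the $\calH$-valued disturbance $f$ are $L^2$-functions with bounded support and
$$
x(t)=\int_{-\infty}^tS(t-s)\big(Bu(s)+f(s)\big)\,ds.
$$
It is {\em undisturbed} if $f=0$, and it has {\em length $N$} if $u$ and $f$ vanish on $(-\infty,-N)$. The histories form a vector space, on which we consider the quadratic form
$$
E(h):=\int_{-\infty}^0\big[q(x,u)+\|f\|^2\big]\,dt.
$$

\begin{defn}
For $\tau\ge0$, let $\Gamma(\tau)$ be the smallest number in $[1,\infty)$ such that
$$
\int_{-\infty}^{-\tau}\|x(t)\|^2\,dt\le\Gamma(\tau)E(h)\qquad\text{for all histories }h=(x,u,f),
$$
and let $\Gamma(\tau):=\infty$ if there is no such number. The OCP is {\em detectable with lag $\tau$} if $\Gamma(\tau)<\infty$.
\end{defn}

The function $\Gamma$ is non-increasing and depends only on $(A,B,C,K)$. The definition is modeled on detectability in the presence of unknown inputs \cite{Hau}, on inversion with a delay \cite{SM}, and on $H^\infty$ fixed-lag smoothing \cite{Mir}. Once some lag is known to work, it suffices to study undisturbed histories of bounded length.

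\begin{lem}\label{l:split}
Let $\Gamma(\sigma)<\infty$ and $N>\sigma$. There is $c>0$ such that for each history $h=(x,u,f)$ there is an undisturbed history $h^0=(x^0,u^0,0)$ of length $N$ with
$$
E(h^0)+\|x(0)-x^0(0)\|^2+\int_{-\infty}^0\|x-x^0\|^2\,dt\le cE(h).
$$
\end{lem}
\begin{proof}
Choose $t_0\in[-N,-\sigma]$ with $\|x(t_0)\|^2\le\Gamma(\sigma)E(h)/(N-\sigma)$. Put $u^0:=\mathbf 1_{[t_0,0]}u$ and $y:=x-x^0$. On $(-\infty,t_0]$ we have $y=x$, so $\int_{-\infty}^{t_0}\|y\|^2\le\Gamma(\sigma)E(h)$. On $[t_0,0]$ we have
$$
y(t)=S(t-t_0)x(t_0)+\int_{t_0}^tS(t-s)f(s)\,ds,
$$
so $\|y(t)\|^2\le cE(h)$ there. Finally, $E(h^0)\le2E(h)+2\|C\|^2\int_{-\infty}^0\|y\|^2$.
\end{proof}

If $\alpha$ grows slowly, then \eqref{e:W} bounds the duration of a peak of $\|x\|$, but says little about its height. To obtain $L^2$-estimates, we spread out the peaks by superposing time shifts with random signs. This device is borrowed from harmonic analysis, see Stein \cite{Ste}.

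\begin{lem}\label{l:window}
Let $\alpha$ be a dissipation rate. There are $c_1,c_2>0$ with the following property. Let $\sigma>0$, $n\ge1$, let $(x,u)$ be a solution on $[0,(n+2)\sigma]$, and put $b_j:=\int_{j\sigma}^{(j+1)\sigma}\|x\|^2\,dt$. Then
\begin{equation}\label{e:window}
\sigma\sum_{j=1}^n\alpha\Big(c_1\sqrt{b_j/D}\Big)\le c_2\qquad\text{for all }\ D>b_0+b_1+2\sigma\int_0^{(n+2)\sigma}q(x,u)\,dt.
\end{equation}
\end{lem}
\begin{proof}
Take $W$ from Lemma~\ref{l:even} and choose $\delta\in(0,1]$ such that $W(\xi)\le W(0)+1$ for $\|\xi\|^2\le\delta$. After scaling the solution, we may assume $D=\delta/24$. With independent uniform random signs $\veps_1,\dots,\veps_k$, define
$$
(X_k,U_k)(t):=\sqrt{\frac{2\sigma}k}\,\sum_{i=1}^k\veps_i\,(x,u)\Big(t+\frac{2\sigma i}k\Big),\qquad t\in[0,n\sigma].
$$
Each realization is a solution. The Riemann sums $g_k(t):=\EE\|X_k(t)\|^2$ converge uniformly to $g(t):=\int_t^{t+2\sigma}\|x\|^2$. The random variable $Y_k:=\|X_k(0)\|^2+\int_0^{n\sigma}q(X_k,U_k)\,dt$ satisfies
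$$
\EE Y_k\le g_k(0)+2\sigma\int_0^{(n+2)\sigma}q(x,u)\,dt\le\frac\delta{24}
$$
for large $k$. Hence $\PP(Y_k>\delta)\le\frac1{24}$. On the event $\{Y_k\le\delta\}$, inequality \eqref{e:W} gives $\int_0^{n\sigma}\alpha(\|X_k\|)\,dt\le W(0)+2$.

For each $t$, the event $\{\|X_k(t)\|^2\ge g_k(t)/2\}$ has probability at least $\frac1{12}$ by Lemma~\ref{l:app}(a). Its intersection with $\{Y_k\le\delta\}$ thus has probability at least $\frac1{24}$. Therefore,
$$
\frac1{24}\int_0^{n\sigma}\alpha\Big(\sqrt{g_k(t)/2}\Big)\,dt\le\EE\Big[\mathbf 1_{\{Y_k\le\delta\}}\int_0^{n\sigma}\alpha(\|X_k\|)\,dt\Big]\le W(0)+2.
$$
Let $k\to\infty$ and note that $g\ge b_j$ on $[(j-1)\sigma,j\sigma]$. This proves \eqref{e:window} with $c_1=\sqrt{\delta/48}$ and $c_2=24(W(0)+2)$.
\end{proof}

\begin{prop}\label{p:nec}
Let $\alpha$ be a dissipation rate and let $c_2$ be as in Lemma~\ref{l:window}.
\begin{enumerate}
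\item[{\rm(a)}] If $\sigma>0$ and $\sigma\sup\alpha>c_2$, then $\Gamma(\sigma)<\infty$.
\item[{\rm(b)}] If $0<\beta<2$ and $\liminf_{r\to\infty}\alpha(r)/r^\beta>0$, then $\Gamma(\tau)\le c\,\tau^{1-2/\beta}$ for $0<\tau\le1$.
\end{enumerate}
\end{prop}
\begin{proof}
(a). Choose $r$ with $\sigma\alpha(r)>c_2$. In \eqref{e:window}, all numbers $c_1\sqrt{b_j/D}$ are at most $r$, and at most $c_2/(\sigma\alpha(\veps))$ of them exceed a given $\veps>0$. Hence all solutions on $[0,(n+2)\sigma]$ satisfy
\begin{equation}\label{e:rho}
\sum_{j=1}^nb_j\le\rho_n\Big(b_0+b_1+2\sigma\int_0^{(n+2)\sigma}q(x,u)\,dt\Big),
\end{equation}
where
$$
\rho_n:=c_1^{-2}\inf_{\veps>0}\Big(n\veps^2+\frac{c_2r^2}{\sigma\alpha(\veps)}\Big).
$$
The sequence $(\rho_n)$ is non-decreasing and $\rho_n/n\to0$. Fix $n$ with $8\rho_n<n$.

Now let $h=(x,u,f)$ be a history and define $b_j$ for $j\le-1$ by the same formula. For $i\le-3$, put
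$$
n_i:=\min\{n,-2-i\},\qquad I_i:=[i\sigma,(i+n_i+2)\sigma]\subset(-\infty,0].
$$
On $I_i$, the function $y(t):=\int_{i\sigma}^tS(t-s)f(s)\,ds$ satisfies $\int_{I_i}\|y\|^2\le c\int_{I_i}\|f\|^2$, and $(x-y,u)$ is a solution. Applying \eqref{e:rho} to it, with $n_i$ in place of $n$, we obtain
$$
\sum_{j=i+1}^{i+n_i}b_j\le4\rho_n(b_i+b_{i+1})+c\int_{I_i}\big[q(x,u)+\|f\|^2\big]\,dt
$$
with $c$ independent of $i$ and $h$. We sum over $i\le-3$; only finitely many terms are non-zero. Each $b_j$ with $j\le-2$ appears exactly $n$ times on the left, and almost every $t$ lies in at most $n+2$ of the intervals $I_i$. Thus
$$
(n-8\rho_n)\int_{-\infty}^{-\sigma}\|x\|^2\,dt\le c(n+2)E(h).
$$

(b). By (a), $\Gamma(1)<\infty$. By Lemma~\ref{l:split}, it suffices to consider undisturbed histories of length $2$. For $0<\sigma\le2$, apply Lemma~\ref{l:window} on $[-(n+2)\sigma,0]$ with $n\sigma\ge2$. Then $x$ vanishes on the first two subintervals, and the last summand in \eqref{e:window} gives
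$$
\int_{-2\sigma}^{-\sigma}\|x\|^2\,dt\le2c_1^{-2}\sigma\big(\alpha^{-1}(c_2/\sigma)\big)^2E(h)\le c\,\sigma^{1-2/\beta}E(h).
$$
As $1-2/\beta<0$, the claim follows by summing over $\sigma=2^k\tau\le2$, $k\ge0$.
\end{proof}

\section{Non-quadratic storage functions}\label{sec:storage}
We turn to the converse direction. A {\em weight} is a non-decreasing function $w:[0,\infty)\to[0,\infty)$ which is constant and positive on $[\sigma,\infty)$ for some $\sigma\ge1$. We call it {\em admissible} if
\begin{equation}\label{e:adm}
\int_{-\infty}^0w(-t)\|x(t)\|^2\,dt\le E(h)\qquad\text{for all histories }h=(x,u,f).
\end{equation}
In this case, $\Gamma(\sigma)<\infty$. From an admissible weight we first build a family of quadratic forms $Q_s$, where $s$ should be thought of as the remaining time. They are regularized versions of the required supply of \cite{Wil}.

\begin{lem}\label{l:forms}
Assume {\rm(H1)} and {\rm(H2)}, and let $w$ be an admissible weight. There are $\eta>0$ and uniformly bounded self-adjoint operators $P_s$, $s\ge0$, such that the forms $Q_s(x):=\<P_sx,x\>$ have the following properties.
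\begin{enumerate}
\item[{\rm(a)}] $Q_0(x)=\eta|\<p,x\>|^2$, and $Q_s=Q_\sigma$ for $s\ge\sigma$. If $w$ is constant, then $Q_\sigma\ge Q_0$.
\item[{\rm(b)}] For all $s,t\ge0$ and all solutions on $[0,t]$,
$$
Q_s(x(t))-Q_{s+t}(x(0))\le\int_0^t\Big[q(x,u)-\tfrac18w(s+t-r)\|x(r)\|^2\Big]\,dr.
$$
\item[{\rm(c)}] For each $s_0>0$ there is $c$ such that $Q_s(x)\le Q_{s'}(x)+c(s-s')\|x\|^2$ whenever $s_0\le s'\le s$. Moreover, $\limsup_{s\downarrow0}Q_s(x)\le Q_0(x)$.
\end{enumerate}
\end{lem}
\begin{proof}
In this proof, we write histories as $h=(y,u,f)$. By (H2) and \eqref{e:l1}, there is $M>0$ such that $E(h)+2\Re\<p,y(0)\>\ge-M$ for all undisturbed histories of length $\sigma+1$. Applying this to all scalar multiples of $h$ gives $|\<p,y(0)\>|^2\le ME(h)$. By Lemma~\ref{l:split},
\begin{equation}\label{e:p}
|\<p,y(0)\>|^2\le cE(h)\qquad\text{for all histories}.
\end{equation}

For $\xi\in\calH$, write $\xi(t):=e^{-\omega t}S(t)\xi$. We define
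\begin{align*}
G_s(\xi)&:=\int_0^s\|\xi(t)\|^2\,dt+\min\{s,1\}\int_s^\infty\|\xi(t)\|^2\,dt,\\
J_s(h)&:=\frac12E(h)-\frac14\int_{-\infty}^0w(s-t)\|y(t)\|^2\,dt.
\end{align*}
Both are independent of $s$ for $s\ge\sigma$, and $J_s$ is non-increasing in $s$. Also, $\min\{s,1\}G_1\le G_s\le G_1\le c\|\cdot\|^2$. For $s\le\sigma$, continue $h$ for $s$ time units with $u=0$ and $f=0$, shift it back by $s$, and apply \eqref{e:adm}. This yields
\begin{equation}\label{e:J}
J_s(h)\ge\frac14E(h)-\frac14\int_0^s\|CS(t)y(0)\|^2\,dt\ge\frac14E(h)-c_0G_s(y(0))
\end{equation}
with $c_0:=\frac14\|C\|^2e^{2\omega\sigma}$. The resulting bound for $J_s$ then holds for all $s\ge0$. With a constant $\kappa\ge2c_0+1$ to be chosen below, put
$$
\Phi_s(h,x):=J_s(h)+\kappa G_s(\xi)+|\<p,\xi\>|^2,\quad\text{where }\xi:=x-y(0),
$$
and let $Q_s(x):=\inf_h\Phi_s(h,x)$. Since $G_s(y(0))\le2G_s(x)+2G_s(\xi)$, we have
\begin{equation}\label{e:Phi}
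\Phi_s(h,x)\ge G_s(\xi)-2c_0G_1(x).
\end{equation}
Together with the choice $h=0$, this shows that $|Q_s(x)|\le c\|x\|^2$ uniformly in $s$. Lemma~\ref{l:app}(b) provides the operators $P_s$.

(a). As $G_0=0$, the value $Q_0(x)$ depends only on $\<p,x\>$. By homogeneity, it equals $\eta|\<p,x\>|^2$ for some $\eta$. By \eqref{e:p} and \eqref{e:J},
$$
|\<p,x\>|^2\le2|\<p,y(0)\>|^2+2|\<p,\xi\>|^2\le c\,\Phi_0(h,x),
$$
so we can take $\eta>0$. Clearly, $\Phi_s=\Phi_\sigma$ for $s\ge\sigma$. If $w$ is constant, then $J_\sigma=J_0$ and hence $\Phi_\sigma\ge\Phi_0$.

(b). Let $(x,u)$ be a solution on $[0,t]$, let $h$ be any history with state $y$, and put $\xi:=x(0)-y(0)$. On $[0,t]$, the function $y(r):=x(r)-\xi(r)$ is a mild solution of $\dot y=Ay+Bu+\omega\xi(\cdot)$. It therefore continues $h$, and shifting back by $t$ gives a history $h'$ with
\begin{align*}
J_s(h')-J_{s+t}(h)&=\int_0^t\Big[\tfrac12q(y,u)+\tfrac12\omega^2\|\xi(r)\|^2-\tfrac14w(s+t-r)\|y(r)\|^2\Big]\,dr\\
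&\le\int_0^t\Big[q(x,u)-\tfrac18w(s+t-r)\|x(r)\|^2+c\|\xi(r)\|^2\Big]\,dr.
\end{align*}
Here we used $\|Cy\|^2\le2\|Cx\|^2+2\|C\xi(r)\|^2$ and $\|y\|^2\ge\frac12\|x\|^2-\|\xi(r)\|^2$. The definition of $G_s$ and the fact that $p\in\dom A^*$ give
$$
G_s(\xi(t))-G_{s+t}(\xi)\le-\int_0^t\|\xi(r)\|^2\,dr,\qquad
|\<p,\xi(t)\>|^2-|\<p,\xi\>|^2\le c\int_0^t\|\xi(r)\|^2\,dr.
$$
These constants depend only on $\|C\|$, $\omega$, $w(\sigma)$, $\|p\|$, and $\|A^*p\|$. We choose $\kappa$ larger than their sum. Then $\Phi_s(h',x(t))-\Phi_{s+t}(h,x(0))$ is at most the integral in (b). Taking the infimum over $h$ proves (b).

(c). The semigroup $e^{-\omega t}S(t)$ is bounded, so $\|\xi(t)\|^2\le c\|\xi(r)\|^2$ for $r\le t$. Hence $t\|\xi(t)\|^2\le cG_1(\xi)$. For $s_0\le s'\le s$ it follows that
$$
G_s(\xi)-G_{s'}(\xi)\le\int_{s'}^s\|\xi(t)\|^2\,dt+(s-s')G_1(\xi)\le c(s-s')G_{s'}(\xi),
$$
where $c$ depends on $s_0$. With $J_s\le J_{s'}$ and \eqref{e:Phi}, we obtain
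$$
\Phi_s(h,x)\le\Phi_{s'}(h,x)+c(s-s')\big(\Phi_{s'}(h,x)+2c_0G_1(x)\big).
$$
Taking the infimum over $h$ gives the first claim. For the second, note that $Q_s(x)\le\Phi_0(h,x)+\kappa G_s(\xi)$ for each $h$, and that $G_s(\xi)\to0$ as $s\downarrow0$.
\end{proof}

The form $Q_\sigma$ satisfies a dissipation inequality, but it need not be bounded from below. The form $Q_0$ is bounded from below, but it need not dissipate. A supremum over $s$ combines both properties, at the price of differentiability. We therefore replace the supremum by a smooth substitute, which is defined implicitly and resembles the barrier functions in \cite{BSS}.

\begin{prop}\label{p:suff}
Assume {\rm(H1)} and {\rm(H2)}, let $w$ be an admissible weight, and let $\alpha\in\calK$ satisfy
\begin{equation}\label{e:test}
\int_0^\infty\alpha^*\big(w(s)/8\big)\,ds<\infty.
\end{equation}
Then $\alpha$ is a dissipation rate with a storage function of class $C^\infty$.
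\end{prop}
\begin{proof}
The integrand in \eqref{e:test} is non-increasing. On $[\sigma,\infty)$ it is constant and thus zero. Hence $a(s):=\int_0^s\alpha^*(w(r)/8)\,dr$ is continuous, constant on $[\sigma,\infty)$, and Lipschitz on $[s_0,\infty)$ for each $s_0>0$. Put
$$
V_s(x):=Q_s(x)+2\Re\<p,x\>+a(s).
$$
Then $V_0\ge-1/\eta$ and $V_s=V_\sigma$ for $s\ge\sigma$. Lemma~\ref{l:forms}(b), identity \eqref{e:l1}, and the inequality $\alpha(r)\le yr^2+\alpha^*(y)$ show that all solutions satisfy
\begin{equation}\label{e:clock}
V_s(x(t))\le V_{s+t}(x(0))+I(t),\qquad s,t\ge0,
\end{equation}
where $I(t):=\int_0^t[q(x,u)+\ell_1(x,u)-\alpha(\|x\|)]\,dr$.

Choose a $C^\infty$-function $\psi:(0,\infty)\to[0,\infty)$ with $\psi(t)=1/t$ near $0$, $\psi'<0$ on $(0,1)$, and $\psi=0$ on $[1,\infty)$. The function $m(x):=\max\{V_\sigma(x)+1,\ \sup_sV_s(x)\}$ is locally Lipschitz. On the open set $\{(x,\lambda):\lambda>m(x)\}$, we define
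$$
F(x,\lambda):=\psi\big(\lambda-V_\sigma(x)-1\big)+\int_0^\infty\psi\big(\lambda-V_s(x)\big)\,ds.
$$
The integrand vanishes for $s\ge\sigma$. By Lemma~\ref{l:forms}(c) and polarization, $s\mapsto\<P_sx,x'\>$ is measurable for all $x,x'$. Each derivative of the integrand with respect to $(x,\lambda)$ is locally bounded, uniformly in $s$. Hence $F$ is of class $C^\infty$. Moreover, $F=0$ for $\lambda\ge m(x)+1$, and $\partial_\lambda F<0$ wherever $F>0$.

We claim that $F(x,\lambda)\to\infty$ as $\lambda\downarrow m(x)$, for each fixed $x$. This is clear if $m(x)=V_\sigma(x)+1$. Otherwise, there are $s_n\to s_*\in[0,\sigma]$ with $V_{s_n}(x)\to m(x)$. If $s_*>0$, then the first part of Lemma~\ref{l:forms}(c) gives
$$
V_s(x)\ge m(x)-c(s_*-s),\qquad s_*/2\le s<s_*.
$$
If $s_*=0$, then the second part gives $m(x)=V_0(x)$. Since $V_0$ is a smooth function of $\<p,\cdot\,\>$ and $p\in\dom A^*$, the map $s\mapsto V_0(S(s)x)$ is of class $C^1$. Thus \eqref{e:clock} with $u=0$ yields
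$$
V_s(x)\ge V_0(S(s)x)-I(s)\ge m(x)-cs,\qquad0\le s\le1.
$$
In both cases the claim follows by monotone convergence, because $\psi$ is not integrable at $0$.

Consequently, for each $x$ there is a unique $V(x)>m(x)$ with
$$
F(x,V(x))=1.
$$
By the implicit function theorem, $V$ is of class $C^\infty$, and $V>V_0\ge-1/\eta$. Finally, let $(x,u)$ be a solution and $\lambda:=V(x(0))$. By \eqref{e:clock}, we have $\lambda+I(t)>m(x(t))$ and
\begin{align*}
F\big(x(t),\lambda+I(t)\big)&\le\psi\big(\lambda-V_\sigma(x(0))-1\big)+\int_0^\infty\psi\big(\lambda-V_{s+t}(x(0))\big)\,ds\\
&\le F(x(0),\lambda)=1.
\end{align*}
Therefore $V(x(t))\le\lambda+I(t)$, which is \eqref{e:int}.
\end{proof}

We arrive at the characterization of strict dissipativity. It does not assume \eqref{e:KB}.

\begin{thm}\label{t:char}
Conditions {\rm(H1)} and {\rm(H2)} are necessary for strict dissipativity at $(x_e,u_e)$. If they are satisfied, the following statements hold.
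\begin{enumerate}
\item[{\rm(a)}] The OCP is strictly dissipative at $(x_e,u_e)$ if and only if $\Gamma(\tau)<\infty$ for some $\tau\ge0$. In this case, it has a storage function of class $C^\infty$.
\item[{\rm(b)}] There is an unbounded dissipation rate if and only if $\Gamma(\tau)<\infty$ for all $\tau>0$. In this case, the critical exponent equals
$$
\frac2{1+\gamma},\qquad\text{where}\quad\gamma:=\limsup_{\tau\downarrow0}\frac{\log\Gamma(\tau)}{\log(1/\tau)}\in[0,\infty].
$$
\item[{\rm(c)}] The following are equivalent:
\begin{enumerate}
\item[{\rm(i)}] There is a quadratic storage function.
\item[{\rm(ii)}] There is a dissipation rate with $\liminf_{r\to\infty}\alpha(r)/r^2>0$.
\item[{\rm(iii)}] $\Gamma(0)<\infty$.
\end{enumerate}
\end{enumerate}
\end{thm}
\begin{proof}
The first assertion is part of Lemma~\ref{l:even}. The ``only if'' parts of (a) and (b) follow from Proposition~\ref{p:nec}(a).

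(a). If $\Gamma(\tau)<\infty$, apply Proposition~\ref{p:suff} with
$$
w=\Gamma(\tau)^{-1}\mathbf 1_{[\tau,\infty)},\qquad\alpha(r)=\frac1{8\Gamma(\tau)}\cdot\frac{r^2}{1+r^2}.
$$

(b). Let $\Gamma$ be finite on $(0,\infty)$. With $\theta_k:=1/(k(k+1))$, define
$$
w:=\sum_{k\ge1}\frac{\theta_k}{\Gamma(2^{-k})}\mathbf 1_{[2^{-k},\infty)},\qquad
\alpha(r):=\sum_{k\ge1}\theta_k\min\Big\{\frac{r^2}{8\Gamma(2^{-k})},\,2^k\Big\}.
$$
Since $\sum\theta_k=1$, the weight $w$ is admissible and $\alpha$ is continuous. On each bounded interval, the summands of $\alpha$ with large $k$ are strictly increasing, so $\alpha\in\calK$. It is unbounded because $\theta_k2^k\to\infty$. Furthermore,
$$
\alpha^*\big(w(s)/8\big)\le\sum_{k:\,2^{-k}>s}\theta_k2^k,
$$
and the right-hand side has integral $1$. By Proposition~\ref{p:suff}, $\alpha$ is a dissipation rate.

If $\gamma<\gamma'<\infty$, then $\Gamma(2^{-k})\le c2^{k\gamma'}$. For large $r$, the summand whose index satisfies $2^k\le r^{2/(1+\gamma')}<2^{k+1}$ shows that $\alpha(r)\ge c\,r^{2/(1+\gamma')}(\log r)^{-2}$. Hence the critical exponent is at least $2/(1+\gamma)$. Conversely, each $\beta>0$ below the critical exponent satisfies $\gamma\le2/\beta-1$ by Proposition~\ref{p:nec}(b).

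(c). If (iii) holds, then the constant weight $w=1/\Gamma(0)$ is admissible. By Lemma~\ref{l:forms}(a),(b) and \eqref{e:l1}, the function $Q_\sigma+2\Re\<p,\cdot\,\>$ is bounded from below and satisfies \eqref{e:int} with $\alpha(r)=r^2/(8\Gamma(0))$. This gives (i) and (ii).

Assume (i) or (ii). By (a) and Lemma~\ref{l:split}, it suffices to prove $\int_{-\infty}^0\|x\|^2\le cE(h)$ for undisturbed histories of a fixed length $N$. In case (i), this is the last statement of Lemma~\ref{l:even}. In case (ii), we have $\alpha(r)\ge\veps r^2-c$ for some $\veps>0$, so \eqref{e:W} gives
$$
\veps\int_{-N}^0\|x\|^2\,dt\le cN+W(0)+E(h).
$$
Apply this to $\lambda h$, divide by $\lambda^2$, and let $\lambda\to\infty$.
\end{proof}

\section{Strict dissipativity and the control weight}\label{sec:sharp}
It remains to decide when the three cases of Theorem~\ref{t:char} differ. We begin with two situations in which they do not.

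\begin{thm}\label{t:nogap}
Assume that \eqref{e:KB} holds or that $\|CS(t)-C\|\to0$ as $t\downarrow0$. If the OCP is strictly dissipative at $(x_e,u_e)$, then it has a quadratic storage function.
\end{thm}

The second hypothesis holds if $A$ is bounded, and thus in finite dimensions. As $S(\cdot)^*$ is strongly continuous, it also holds if $C$ is compact.

\begin{proof}
By Theorem~\ref{t:char}, $\Gamma(\sigma)<\infty$ for some $\sigma$. Let $\|\cdot\|_d$ denote the norm of $L^2(0,d)$. We show that for some $d>0$, all solutions with $x(0)=0$ satisfy
\begin{equation}\label{e:short}
\|x\|_d\le c\big(\|Cx\|_d+\|Ku\|_d\big).
\end{equation}
This suffices. Indeed, let $\sigma':=\max\{\sigma-d/2,0\}$, use Lemma~\ref{l:split} with $N=\sigma'+d$, and apply \eqref{e:short} to $x^0$ on $[-N,-\sigma']$. It follows that $\Gamma(\sigma')<\infty$. After finitely many such steps we reach $\Gamma(0)<\infty$, and Theorem~\ref{t:char}(c) applies.

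Under \eqref{e:KB}, estimate \eqref{e:short} follows from $\|x\|_d\le c\|Bu\|_d$. Assume the second hypothesis. We may pass to the complexification, which does not change $\Gamma$. Let $\Re\lambda=\omega$, $u_0\in\calU$, and $x_0:=(\lambda-A)^{-1}Bu_0$. Let $\chi$ be smooth with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Then
$$
t\mapsto e^{\lambda t}\big(\chi(t+n)x_0,\ \chi(t+n)u_0,\ \chi'(t+n)x_0\big)
$$
is a history. Letting $n\to\infty$ in the definition of $\Gamma(\sigma)$, we obtain
$$
\|x_0\|\le M\big(\|Cx_0\|+\|Ku_0\|\big),\qquad M:=e^{\omega\sigma}\Gamma(\sigma)^{1/2}.
$$
Let $0<\veps\le1/(4M)$. For small $\theta>0$, the operator $C_0:=\theta^{-1}\int_0^\theta CS(t)\,dt$ satisfies $\|C-C_0\|\le\veps$, and $C_0A$ extends to the bounded operator $C_1:=\theta^{-1}(CS(\theta)-C)$. Since $\lambda C_0x_0=C_1x_0+C_0Bu_0$, it follows that
\begin{equation}\label{e:high}
\|x_0\|\le2M\big(|\lambda|^{-1}\|C_0Bu_0\|+\|Ku_0\|\big)\qquad\text{if }|\lambda|\ge\Lambda:=4M\|C_1\|.
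\end{equation}

Let $d\le1$ and let $(x,u)$ be a solution on $[0,d]$ with $x(0)=0$. Extend it by setting $u(t):=-u(2d-t)$ on $(d,2d]$ and $u:=0$ afterwards. Then $g(t):=\int_0^tBu\,ds$ is symmetric about $d$ on $[0,2d]$ and vanishes for $t\ge2d$. From $g(t)=x(t)-A\int_0^tx\,ds$ we get
$$
\|C_0g\|_d\le\|Cx\|_d+\big(\veps+d\|C_1\|\big)\|x\|_d,\qquad\|(\omega-A)^{-1}g\|_d\le c\|x\|_d.
$$
On the line $\Re\lambda=\omega$, the Laplace transforms satisfy $B\hat u=\lambda\hat g$ and $\hat x=(\lambda-A)^{-1}B\hat u$. For $|\lambda|\ge\Lambda$, estimate \eqref{e:high} gives $\|\hat x\|\le2M(\|C_0\hat g\|+\|K\hat u\|)$. For $|\lambda|\le\Lambda$, the resolvent identity and the Cauchy--Schwarz inequality give
$$
\|\hat x(\lambda)\|\le c_\veps\|(\omega-A)^{-1}\hat g(\lambda)\|\le c_\veps\sqrt d\,\|x\|_d,
$$
where the constants $c_\veps$ do not depend on $d$. By Plancherel's theorem,
$$
e^{-\omega}\|x\|_d\le3M\big(\|Cx\|_d+\|Ku\|_d\big)+\big(3M\veps+c_\veps\sqrt d\,\big)\|x\|_d.
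$$
Choosing first $\veps$ and then $d$ small enough, we obtain \eqref{e:short}.
\end{proof}

We now construct the counterexamples. The operators $B$ and $K$ are prescribed, and so is the behavior of $\Gamma$. We use the convention $1/0=\infty$.

\begin{thm}\label{t:example}
Let $\calH$ be separable, let $\dim\ker B^*=\infty$, and assume that $(B,K)$ violates \eqref{e:KB}. Let $\nu:(0,1)\to[0,\infty)$ be measurable, not almost everywhere zero, and dominated by a non-increasing integrable function. Put
$$
w(s):=\int_0^{\min\{s,1\}}\nu(r)\,dr.
$$
Then there are a generator $A$ of an exponentially stable semigroup on $\calH$ and a bounded operator $C$ such that the following holds for $z=0$, $v=0$, and $(x_e,u_e)=(0,0)$.
\begin{enumerate}
\item[{\rm(a)}] $1/w(\tau)\le\Gamma(\tau)\le c/w(\tau)$ for all $\tau\ge0$.
\item[{\rm(b)}] Every storage function $V$ with dissipation rate $\alpha$ satisfies
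$$
V(0)-\inf V\ge\int_0^\infty\alpha^*(w(s))\,ds>0.
$$
\item[{\rm(c)}] Some positive multiple of a given $\alpha\in\calK$ is a dissipation rate if and only if $\int_0^\infty\alpha^*(\lambda w(s))\,ds<\infty$ for some $\lambda>0$.
\item[{\rm(d)}] The OCP is strictly dissipative with a storage function of class $C^\infty$. It has no convex storage function, and in particular no quadratic one.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\mu\ge\max\{\nu,1\}$ be non-increasing and integrable on $(0,1)$. Let $\calH_0$ be the closure of $\ran B$, which is non-trivial since \eqref{e:KB} fails. Its orthogonal complement $\ker B^*$ is separable and infinite-dimensional, so we can identify it unitarily with $L^2((0,1),\mu(s)\,ds;\calH_0)$. Accordingly, we write $x=(\zeta,\phi)$, and $B$ maps into the first component. Define
$$
S(t)(\zeta,\phi):=(e^{-t}\zeta,\phi_t),\qquad
\phi_t(s):=\begin{cases}e^{s-t}\zeta,&s<t,\\ \phi(s-t),&s>t.\end{cases}
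$$
As $\mu$ is non-increasing, the right shifts are contractions in the weighted space. They are strongly continuous by density of the compactly supported continuous functions. The part $s<t$ of $\phi_t$ has squared norm at most $\|\zeta\|^2\int_0^{\min\{t,1\}}\mu$. Hence $S(\cdot)$ is a $C_0$-semigroup, and $\|S(t)\|\le ce^{-t}$. Let $A$ be its generator and put
$$
C(\zeta,\phi):=\sqrt\nu\,\phi\in\calY:=L^2(0,1;\calH_0).
$$
This operator is bounded because $\nu\le\mu$.

Along an undisturbed history we have $\dot\zeta=-\zeta+Bu$ and $x(t)=(\zeta(t),\zeta(t-\cdot))$. Fubini's theorem gives
\begin{equation}\label{e:cost}
\int_{-\infty}^0\|Cx\|^2\,dt=\int_0^\infty w(s)\|\zeta(-s)\|^2\,ds.
\end{equation}
Since $w$ is non-decreasing, it follows that
$$
\int_{-\infty}^0w(-t)\|x(t)\|^2\,dt\le\big(1+\|\mu\|_{L^1}\big)\int_0^\infty w(s)\|\zeta(-s)\|^2\,ds\le cE(h).
$$
By exponential stability, a disturbance $f$ changes $x$ by a function of $L^2$-norm at most $c\|f\|_{L^2}$. As $w$ and $C$ are bounded, we conclude that $\veps_0w$ is an admissible weight for some $\veps_0>0$. This proves the upper bound in (a) and, by Theorem~\ref{t:char}(a), the first statement of (d). Since $(\veps\alpha)^*(y)=\veps\alpha^*(y/\veps)$, the ``if'' part of (c) follows from Proposition~\ref{p:suff}, applied to $\veps\alpha$ with $\veps=\veps_0/(8\lambda)$.

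For the lower bounds, choose $u_n\in\calU$ with $\|Bu_n\|=1$ and $Ku_n\to0$. For real-valued $g\in C_c^\infty(0,\infty)$, let $h_n$ be the undisturbed history with control $u(t)=(g(-t)-g'(-t))u_n$. Then $\zeta(t)=g(-t)Bu_n$. By \eqref{e:cost},
\begin{equation}\label{e:probe}
\|x(-s)\|\ge|g(s)|,\qquad E(h_n)=\int_0^\infty wg^2\,ds+\|Ku_n\|^2\int_0^\infty(g-g')^2\,ds.
\end{equation}
If $\Gamma(\tau)<\infty$, then $n\to\infty$ gives $\int_\tau^\infty g^2\le\Gamma(\tau)\int_0^\infty wg^2$. Taking $g$ supported in $(\tau,\tau+d)$ and letting $d\downarrow0$, we obtain $\Gamma(\tau)w(\tau)\ge1$. This completes (a).

Let $V$ be a storage function with rate $\alpha$, and let $W$ be as in Lemma~\ref{l:even}. By \eqref{e:W} and \eqref{e:probe},
$$
\int_0^\infty\big[\alpha(|g|)-wg^2\big]\,ds\le W(0).
$$
By bounded convergence, this extends to step functions with bounded support. We let $g$ be constant on each interval $((j-1)d,jd)$, $1\le j\le n$, optimize these constants, and let $n\to\infty$. As $w$ is non-decreasing, this gives
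$$
\int_d^\infty\alpha^*(w(s))\,ds\le d\sum_{j\ge1}\alpha^*(w(jd))\le W(0).
$$
Now let $d\downarrow0$. Since $\alpha^*(w(s))\ge\alpha(1)-w(s)>0$ for small $s$, we arrive at
$$
0<\int_0^\infty\alpha^*(w(s))\,ds\le W(0)\le V(0)-\inf V.
$$
This proves (b) and the ``only if'' part of (c). As $W(0)>0$, Lemma~\ref{l:even} shows that $V$ is neither convex nor quadratic.
\end{proof}

Theorems~\ref{t:nogap} and~\ref{t:example} together identify the role of the standing assumption of \cite{GPS}.

\begin{cor}\label{c:sharp}
Let $\calH$ be separable and $\dim\ker B^*=\infty$. Then $(B,K)$ satisfies \eqref{e:KB} if and only if, for all $A,C,z,v$ and all controlled equilibria, strict dissipativity implies the existence of a quadratic storage function.
\end{cor}

The hypothesis on $\ker B^*$ holds for every system with an infinite-dimensional state space and finitely many inputs. It cannot simply be omitted: for $B=I$ and $K=0$, inequality \eqref{e:diss} forces $V'$ to be constant, so every storage function is quadratic.

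\begin{ex}\label{x:rates}
The following choices of $\nu$ in Theorem~\ref{t:example} show that all three cases of Theorem~\ref{t:char} are distinct, even with a single input and $K=0$. They also show that every critical exponent in $[0,2]$ occurs without a quadratic storage function.

(a) For $\nu=\mathbf 1_{(1/2,1)}$ we have $\Gamma(1/2)=\infty$. The OCP is strictly dissipative, but all its dissipation rates are bounded.

(b) Let $\nu(s)=\gamma s^{\gamma-1}$ with $\gamma>0$, so that $w(s)=s^\gamma$ on $[0,1]$. For $\alpha(r)=\min\{r^2,r^\beta\}$ with $0<\beta<2$, the function $\alpha^*(y)$ vanishes for $y\ge1$ and is a constant multiple of $y^{-\beta/(2-\beta)}$ for small $y$. Hence a multiple of $\alpha$ is a dissipation rate if and only if $\beta<2/(1+\gamma)$. The case $\gamma=1$, $\mu=1$ is the example from the introduction.

(c) For $\nu(s)=s^{-1}(2-\log s)^{-2}$ we have $w(s)=(2-\log s)^{-1}$ on $(0,1]$. By Theorem~\ref{t:char}(b), the critical exponent is $2$.

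(d) Let $\vartheta\in\calK$ be unbounded and put $\nu(s):=\min\{1,(\vartheta^{-1}(s^{-2}))^{-2}\}$. Then $0<w\le\nu$ on $(0,1)$, so unbounded dissipation rates exist. By Theorem~\ref{t:example}(b), each rate satisfies $s\alpha^*(w(s))\le c$, that is, $\alpha(r)\le c/s+w(s)r^2$. The choice $s=\vartheta(r)^{-1/2}$ gives $\alpha(r)\le c\sqrt{\vartheta(r)}+1$ for large $r$. Thus the existence of an unbounded rate guarantees no particular speed of growth.
\end{ex}

\begin{rem}
The construction also yields a lower bound within the setting of \cite{GPS}. Take Example~\ref{x:rates}(a) with $\calU=\calH_0=\R$, $Bu=(u,0)$, and $K=0$. Then replace $K$ by $\veps\in(0,1]$, so that \eqref{e:KB} holds with $c_K=\veps$. The proof of \cite[Theorem 9]{GPS} gives a quadratic storage function with rate $c\veps^2r^2$. This order is optimal among quadratic storage functions. Indeed, Lemma~\ref{l:even} and \eqref{e:probe}, with $u_n=1$ and $0\ne g\in C_c^\infty(0,\frac12)$, show that their rates satisfy
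$$
\alpha(r)\le\veps^2r^2\,\frac{\int(g-g')^2\,ds}{\int g^2\,ds},\qquad r>0.
$$
In contrast, a smooth storage function for $K=0$ is a storage function for every $\veps$, with the same rate. Hence quadratic storage functions can miss the available dissipation rate by an arbitrarily large factor even when $K$ is coercive.
\end{rem}

\section{Conclusion}
On separable state spaces and for $\dim\ker B^*=\infty$, condition \eqref{e:KB} is exactly what guarantees that quadratic storage functions capture strict dissipativity. For arbitrary bounded input and cost operators, strict dissipativity is described by (H1), (H2), and detectability with a lag. The behavior of the gain $\Gamma$ at lag zero decides whether the dissipation rates can be unbounded, how large their growth exponent can be, and whether a quadratic storage function exists. We determined the rates up to constant factors only for the family in Theorem~\ref{t:example}. A corresponding description for all problems remains open, as does the extension to unbounded input and output operators.

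\begin{thebibliography}{99}
\bibitem{AAR} D.~Angeli, R.~Amrit, and J.~B. Rawlings. On average performance and stability of economic model predictive control. {\em IEEE Trans. Automat. Control}, 57:1615--1626, 2012.
\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. {\em SIAM J. Comput.}, 41:1704--1721, 2012.
\bibitem{CMW} Q.~Chen, A.~Mironchenko, and F.~Wirth. From detectability of abstract linear systems to exponential output-to-state stability and back. arXiv:2609.35735, 2026.
\bibitem{Gru} L.~Gr\"une. Dissipativity and optimal control. arXiv:2101.12606, 2021.
\bibitem{GG18} L.~Gr\"une and R.~Guglielmi. Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems. {\em SIAM J. Control Optim.}, 56:1282--1302, 2018.
\bibitem{GG21} L.~Gr\"une and R.~Guglielmi. On the relation between turnpike properties and dissipativity for continuous time linear quadratic optimal control problems. {\em Math. Control Relat. Fields}, 11:169--188, 2021.
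\bibitem{GMS} L.~Gr\"une, D.~Muff, and M.~Schaller. Conditions for strict dissipativity of infinite-dimensional generalized linear-quadratic problems. arXiv:2104.10072, 2021.
\bibitem{GM} L.~Gr\"une and M.~A. M\"uller. On the relation between strict dissipativity and turnpike properties. {\em Systems Control Lett.}, 90:45--53, 2016.
\bibitem{GPS} L.~Gr\"une, F.~Philipp, and M.~Schaller. Strict dissipativity for generalized linear-quadratic problems in infinite dimensions. arXiv:2202.08178, 2022.
\bibitem{HR} A.~Hastir and T.~Reis. Optimal control of infinite-dimensional dissipative systems. arXiv:2603.24507, 2026.
\bibitem{Hau} M.~L.~J. Hautus. Strong detectability and observers. {\em Linear Algebra Appl.}, 50:353--368, 1983.
\bibitem{Mir} L.~Mirkin. On the $H^\infty$ fixed-lag smoothing: how to exploit the information preview. {\em Automatica}, 39:1495--1504, 2003.
\bibitem{OS} M.~R. Opmeer and O.~J. Staffans. Singular linear quadratic optimal control for infinite-dimensional systems. Preprint, 2026.
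\bibitem{Reis} T.~Reis. The infinite-dimensional dissipation inequality. arXiv:2508.18436, 2025.
\bibitem{RS} L.~Rosier and E.~D. Sontag. Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control. arXiv:math/9912007, 1999.
\bibitem{SM} M.~K. Sain and J.~L. Massey. Invertibility of linear time-invariant dynamical systems. {\em IEEE Trans. Automat. Control}, 14:141--149, 1969.
\bibitem{Ste} E.~M. Stein. On limits of sequences of operators. {\em Ann. of Math.}, 74:140--170, 1961.
\bibitem{Wil} J.~C. Willems. Dissipative dynamical systems, Parts I and II. {\em Arch. Rational Mech. Anal.}, 45:321--393, 1972.
\end{thebibliography}

\appendix
\section{Random signs and quadratic forms}
We recall two standard facts. The first is a case of the Paley--Zygmund inequality, and the second rests on the Jordan--von Neumann argument.

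\begin{lem}\label{l:app}
\begin{enumerate}
\item[{\rm(a)}] Let $X=\sum_{i=1}^k\veps_ia_i$ with $a_i\in\calH$ and independent uniform random signs $\veps_i$. Then $\PP\big(\|X\|^2\ge\frac12\EE\|X\|^2\big)\ge\frac1{12}$.
\item[{\rm(b)}] Let $\mathcal V$ be a vector space and $\Phi$ the quadratic form of a Hermitian form on $\mathcal V\times\calH$. If $Q(x):=\inf_{h\in\mathcal V}\Phi(h,x)$ satisfies $|Q(x)|\le c\|x\|^2$, then $Q(x)=\<Px,x\>$ with $P=P^*$ and $\|P\|\le c$.
\end{enumerate}
\end{lem}
\begin{proof}
(a). We may assume $m:=\EE\|X\|^2=\sum\|a_i\|^2>0$. Then
$$
\EE\|X\|^4=m^2+4\sum_{i<j}\big(\Re\<a_i,a_j\>\big)^2\le3m^2.
$$
For the event $\Omega$ in question, the Cauchy--Schwarz inequality gives $m/2\le\EE[\mathbf 1_\Omega\|X\|^2]\le m\sqrt{3\PP(\Omega)}$.

(b). We have $Q(\lambda x)=|\lambda|^2Q(x)$. Taking infima in the parallelogram law for $\Phi$ gives
$$
Q(x+x')+Q(x-x')\le2Q(x)+2Q(x').
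$$
The same inequality for the pair $x\pm x'$ is the reverse one. Hence $Q$ satisfies the parallelogram law, and its polarization is biadditive. Being bounded on bounded sets, the polarization is a bounded Hermitian form, which is represented by the desired operator $P$.
\end{proof}
\end{document}
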